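\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Global and Local Laws for Eigenvalues of Laplace-Beltrami Operators in a Growing Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The eigenvalues of the Laplace-Beltrami operator on symmetric polynomials of degree $n$ in $m$ variables are indexed by the partitions of $n$ with at most $m$ parts. Jiang and Wang found their limit law under the uniform measure for fixed $m$. We treat all $2\le m\le n$, with a fixed Jack parameter $\alpha>0$. We prove a normal approximation with error $O(\min\{m,\sqrt n\}^{-1/2})$, and show that the law of Jiang and Wang remains valid exactly when $m=o(n^{2/5})$. If $m\to\infty$, at any speed, the normal law also holds locally: it gives the multiplicities of single eigenvalues in the bulk for rational $\alpha$, and the counts in intervals of fixed length for irrational $\alpha$. When the number of variables is replaced by the length of the partition, we find the limit laws in all regimes between fixed $m$ and $m=n$. The main tool is a new two-dimensional local limit theorem on random partitions.
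\end{abstract}

\section{Introduction}

For $\alpha>0$, let the Laplace-Beltrami operator
\[
\Delta_{\alpha}=\frac{\alpha}{2}\sum_{i=1}^my_i^2\frac{\partial^2}{\partial y_i^2}+\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\frac{\partial}{\partial y_i}
\]
act on the homogeneous symmetric polynomials of degree $n$ in $m$ variables. The Jack polynomials form a basis of eigenfunctions. They are indexed by the set $\PP_n(m)$ of partitions $\kappa=(k_1,\dots,k_m)$ of $n$, where $k_1\ge\dots\ge k_m\ge0$. By Theorem 3.1 of Stanley (1989), the eigenvalues are
\begin{equation}\label{Lambda}
\Lambda_\kappa=n(m-1)+\alpha a(\kappa')-a(\kappa),\qquad a(\kappa')=\sum_i\binom{k_i}2,\quad a(\kappa)=\sum_i(i-1)k_i .
\end{equation}
Jiang and Wang (2016) asked what a typical eigenvalue looks like. They put the number $\ell(\kappa)$ of nonzero parts in place of $m$, which gives
\begin{equation}\label{lambda}
\lambda_\kappa=\Lambda_\kappa-n(m-\ell(\kappa)).
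\end{equation}
The two quantities agree on the set $\PP_n'(m)$ of partitions with exactly $m$ parts. We study both.

Let $\mu_m$ be the law of $\frac\alpha2(\mathcal E_1^2+\dots+\mathcal E_m^2)/(\mathcal E_1+\dots+\mathcal E_m)^2$, where the $\mathcal E_i$ are independent standard exponential variables. Theorem 1 of Jiang and Wang (2016) states that, for \emph{fixed} $m\ge2$ and $\kappa$ uniform on $\PP_n(m)$ or $\PP'_n(m)$,
\begin{equation}\label{JW}
\lambda_\kappa/n^2\to\mu_m\quad\text{weakly as }n\to\infty.
\end{equation}
Their Theorem 3 gives a Gumbel limit on $\PP_n(n)$. They also have results for Jack and Plancherel measures, which we do not consider here.

Several results on the partition itself allow $m$ to grow. Jiang and Wang (2017) treat the parts for $m=o(n^{1/3})$ and ask about the whole range of $m$. Vershik and Yakubovich (2001) study the limit shape and its fluctuations for $m$ proportional to $\sqrt n$. The closest result to ours is due to Pittel (1997). For $m=n$ he proves a functional central limit theorem for the diagram, and deduces that $a(\kappa')-a(\kappa)$ is asymptotically normal. Local limit theorems for \emph{linear} functions of independent geometric variables are used to count restricted partitions by Romik (2005) and Melczer, Panova and Pemantle (2020). The eigenvalue is a quadratic function of such variables, and we know of no earlier local theorem for it with growing $m$.

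We improve \eqref{JW} in three ways. We allow every growth rate of $m$, we give an error bound that is uniform in $n$ and $m$, and we pass from the global distribution to the multiplicities of single eigenvalues.

\medskip
\noindent{\bf Organization of the paper:} Sections \ref{s:global}, \ref{s:local} and \ref{s:trans} state the results on eigenvalues. Section \ref{s:part} states the theorem on partitions from which they follow. Section \ref{s:proofs} contains the proofs, and Section \ref{s:app} (Appendix) evaluates the constants.

\medskip
\noindent{\bf Notation:} Positive constants $c,C$ may change from line to line. They may depend on $\alpha$ and on their subscripts, but never on $n$ or $m$. We write $f\asymp g$ if $cg\le f\le Cg$. The standard normal cdf and pdf are $\Phi$ and $\phi$. The integer part of $x$ is $[x]$, its distance to $2\pi\mathbb Z$ is $\|x\|$, and $\|\cdot\|_p$ is the $L^p$ norm. Throughout,
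\[
M=\min\{m,[\sqrt n\,]\},\qquad c_*=\pi/\sqrt6 .
\]

\subsection{Limit under restricted uniform distribution for all $m$}\label{s:global}

Sums over $j$ and $l$ run from $1$ to $m$. Let $s=s(n,m)>0$ solve $\sum_j j/(e^{sj}-1)=n$, and put
\[
u_j=\frac1{e^{sj}-1},\qquad v_j=u_j(1+u_j),\qquad b_j=\sum_l\min(j,l)u_l-\frac j2,\qquad d_j=\binom j2,
\]
\[
A_1=\frac12\sum_{j,l}\min(j,l)u_ju_l+\frac12\sum_jjv_j-\frac n2,\qquad A_2=\sum_jd_ju_j .
\]
For two sequences $f$ and $g$, let
\[
\langle f,g\rangle=\sum_jv_jf_jg_j-\frac{(\sum_jjv_jf_j)(\sum_jjv_jg_j)}{\sum_jj^2v_j}.
\]
The centering and the scale are
\[
A=A(n,m)=n(m-1)+\alpha A_1-A_2,\qquad B=B(n,m)=\langle\alpha b-d,\alpha b-d\rangle^{1/2}.
\]

\begin{theorem}\label{t:BE}
Let $\alpha>0$. There is a constant $C$, depending only on $\alpha$, such that the following hold.

\noindent(a) If $2\le m\le n$ and $\kappa$ is uniform on $\PP_n(m)$, then
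\[
\sup_x\big|P(\Lambda_\kappa\le A+Bx)-\Phi(x)\big|\le \frac{C}{\sqrt M}.
\]
(b) Let $2\le m\le n-2$, $n'=n-m$ and $m'=\min\{m,n'\}$. Put $A'=A(n',m')+n'(m-m'+\alpha)+\binom m2$ and $B'=B(n',m')$. If $\kappa$ is uniform on $\PP'_n(m)$, then
\[
\sup_x\big|P(\lambda_\kappa\le A'+B'x)-\Phi(x)\big|\le C\min\{m,\sqrt{n-m}\}^{-1/2}.
\]
\end{theorem}

We will see that $B\asymp n^2M^{-3/2}$ for large $M$. The Appendix shows that
\begin{equation}\label{Basym}
B\sim\alpha n^2m^{-3/2}\ \text{ if $m\to\infty$ and $m=o(\sqrt n)$};\qquad B\sim B_*n^{5/4}\ \text{ if } m/\sqrt n\to\infty,
\end{equation}
where
\[
B_*^2=c_*^{-5}\Big((6\alpha^2-4\alpha+6)\zeta(4)-\frac{9(\alpha-1)^2\zeta(3)^2}{2\zeta(2)}\Big).
\]
The next result gives the exact range of the approximation \eqref{JW}.

\begin{theorem}\label{t:range}
Let $\alpha>0$ and $2\le m=m_n\le n$. Let $\kappa$ be uniform on $\PP_n(m)$, or uniform on $\PP_n'(m)$. Then
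\[
\sup_x\big|P(\lambda_\kappa/n^2\le x)-\mu_m((-\infty,x])\big|\to0
\]
as $n\to\infty$ if and only if $m=o(n^{2/5})$.
\end{theorem}

\noindent{\bf Comments.} The bound in Theorem \ref{t:BE}(a) cannot be replaced by a uniform $o(M^{-1/2})$. Otherwise, letting $n\to\infty$ first and using \eqref{JW}, we would find $\mu_m$ within $o(m^{-1/2})$ of some normal law. But $\mu_m$ is, up to scale, the law of a smooth function of the sample mean of $(\mathcal E_i,\mathcal E_i^2)$. By the Edgeworth expansion of Bhattacharya and Ghosh (1978), its cdf at $\alpha/m+\alpha xm^{-3/2}$ equals
\[
\Phi(x)-m^{-1/2}\big(\text{const}+\tfrac{10}{6}(x^2-1)\big)\phi(x)+o(m^{-1/2})
\]
uniformly in $x$. No change of mean and variance removes the term $x^2\phi(x)$.

\subsection{Local limit under restricted uniform distribution}\label{s:local}

For $\kappa$ uniform on $\PP_n(m)$, the multiplicity of $\tau$ as an eigenvalue of $\Delta_\alpha$ is $|\PP_n(m)|\,P(\Lambda_\kappa=\tau)$. Below, $M_0$ is a large absolute constant.

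\begin{theorem}\label{t:local}
Let $\alpha>0$, $m\le n$ and $M\ge M_0$. Let $\kappa$ be uniform on $\PP_n(m)$.

\noindent(a) If $\alpha$ is rational, with denominator $q$ in lowest terms, then
\[
\sup_{\tau\in q^{-1}\mathbb Z}\Big|qB\,P(\Lambda_\kappa=\tau)-\phi\Big(\frac{\tau-A}{B}\Big)\Big|\le\frac{C}{\sqrt M}.
\]
(b) If $\alpha$ is irrational and $\delta>0$ is fixed, then, as $M\to\infty$,
\[
\sup_{\tau\in\mathbb R}\Big|\frac B\delta\,P(\tau<\Lambda_\kappa\le\tau+\delta)-\phi\Big(\frac{\tau-A}{B}\Big)\Big|\to0.
\]
\end{theorem}

Thus, for rational $\alpha$ and large $M$, every point of $q^{-1}\mathbb Z$ within a fixed multiple of $B$ from $A$ is an eigenvalue, and its multiplicity is known asymptotically. Here $m$ may grow arbitrarily slowly with $n$.

As an example, take $\alpha=1$ and $m=n$. By Frobenius' formula, the character $\chi^\kappa$ of the symmetric group vanishes on transpositions exactly when $a(\kappa')=a(\kappa)$. The difference $a(\kappa')-a(\kappa)$ has a symmetric law, so Theorem \ref{t:BE} gives $A-n(n-1)=o(B)$. Theorem \ref{t:local} and \eqref{Basym} then give
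\[
\#\{\kappa\vdash n;\ \chi^\kappa\text{ vanishes on transpositions}\}\sim\frac{3\sqrt{10}}4\cdot\frac{p(n)}{(6n)^{5/4}},
\]
where $p(n)$ is the number of partitions of $n$.

\subsection{Limits between restricted uniform and uniform distributions}\label{s:trans}

For large $m$, the length in \eqref{lambda} fluctuates enough to change the limit. Put
\[
R_n=\exp(c_*m/\sqrt n),\qquad K=6\zeta(3)(1-\alpha)/\pi^2.
\]
Let $\mathcal N$ and $\mathcal E$ be independent standard normal and standard exponential variables.

\begin{theorem}\label{t:trans}
Let $\alpha>0$, let $m=m_n\le n$ tend to infinity, and let $\kappa$ be uniform on $\PP_n(m)$. The following limits hold weakly.

\noindent(a) If $R_n/n^{1/4}\to0$, then $(\lambda_\kappa-A)/B\to\mathcal N$.

\noindent(b) If $R_n/n^{1/4}\to r\in(0,\infty)$, then $(\lambda_\kappa-A)/n^{5/4}\to B_*\mathcal N-r\mathcal E$.

\noindent(c) If $R_n/n^{1/4}\to\infty$ and $R_n/\sqrt n\to0$, then $(\lambda_\kappa-A)/(nR_n)\to-\mathcal E$.

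\noindent(d) If $c_*R_n/\sqrt n\to r\in(0,\infty]$, then $c_*n^{-3/2}\lambda_\kappa-\log(\sqrt n/c_*)+K$ converges to the law with cdf $\min\{1,\exp(r^{-1}-e^{-x})\}$.
\end{theorem}

Every sequence $2\le m_n\le n$ has a subsequence covered by \eqref{JW} or by one of these cases. The case $r=\infty$ of (d) contains the Gumbel law of Jiang and Wang. Normality is lost at $m\sim\frac1{4c_*}\sqrt n\log n$, which is half the typical length of an unrestricted partition.

\subsection{A local limit theorem on random partitions}\label{s:part}

Let
\[
\Sigma=\begin{pmatrix}\langle b,b\rangle&\langle b,d\rangle\\ \langle b,d\rangle&\langle d,d\rangle\end{pmatrix}.
\]

\begin{theorem}\label{t:LLT}
There is an absolute constant $M_0$ with the following property. Let $m\le n$ and $M\ge M_0$, and let $\kappa$ be uniform on $\PP_n(m)$. Then $w^T\Sigma w\asymp n^4M^{-3}w_1^2+n^2Mw_2^2$ for $w\in\mathbb R^2$. Moreover, for every $p\ge1$ and all integers $x,y$,
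\[
\Big|\sqrt{\det\Sigma}\;P\big(a(\kappa')=x,\ a(\kappa)=y\big)-\frac{e^{-|z|^2/2}}{2\pi}\Big|\le\frac{C_p}{\sqrt M\,(1+|z|)^p},
\]
where $z=\Sigma^{-1/2}(x-A_1,\,y-A_2)^T$.
\end{theorem}

\section{Proofs}\label{s:proofs}

We begin with Theorem \ref{t:LLT}, since all the other proofs rest on it.

\subsection{Proof of Theorem \ref{t:LLT}}

In this subsection $M$ is large and no constant depends on $\alpha$. We use the conditioning device of Fristedt (1993). Let $X_1,\dots,X_m$ be independent, with $P(X_j=r)=(1-e^{-sj})e^{-sjr}$ for $r\ge0$. Then $X_j$ has mean $u_j$ and variance $v_j$. Set $k_i=\sum_{j\ge i}X_j$ and
\[
N=\sum_ik_i=\sum_jjX_j,\qquad U=\sum_i\binom{k_i}2,\qquad V=\sum_i(i-1)k_i=\sum_jd_jX_j .
\]
The probability of $(k_1,\dots,k_m)$ is proportional to $e^{-sN}$. Given $N=n$, this vector is therefore uniform on $\PP_n(m)$. Put
\[
\xi_j=X_j-u_j,\qquad \eta_i=\sum_{j\ge i}\xi_j,\qquad Q=\sum_i\eta_i^2=\sum_{j,l}\min(j,l)\xi_j\xi_l .
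\]
Expanding $k_i^2$ gives $U=A_1+\sum_jb_j\xi_j+\frac12(Q-EQ)$. Define
\[
\sigma_1=\frac{\sqrt M}s,\quad\sigma_2=\frac{\sqrt M}{s^2},\quad\sigma_3=\frac{M^{3/2}}s,\qquad f_j=\Big(\frac j{\sigma_1},\frac{b_j}{\sigma_2},\frac{d_j}{\sigma_3}\Big).
\]
Then
\[
Z:=\Big(\frac{N-n}{\sigma_1},\frac{U-A_1}{\sigma_2},\frac{V-A_2}{\sigma_3}\Big)=S+(0,\bar Q,0),\qquad S=\sum_jf_j\xi_j,\quad\bar Q=\frac{Q-EQ}{2\sigma_2}.
\]
Let $\Gamma$ be the covariance matrix of $S$. For $t\in[-\pi,\pi]^3$ we always write
\[
w=(\sigma_1t_1,\sigma_2t_2,\sigma_3t_3),\qquad\omega_j=w\cdot f_j=t_1j+t_2b_j+t_3d_j,\qquad\psi=Ee^{\ii w\cdot Z}.
\]

The proof is by Fourier inversion. Lemma \ref{l:sup} shows that, away from the origin, $\psi$ is smaller than any power of $1/M$. This is not enough when $m$ grows slowly, because the range of $w$ has volume of order $M^{5/2}s^{-4}$, and $s^{-1}\asymp n/M$. Lemma \ref{l:int} recovers the factor $s^4$ with no loss in $n$. Lemma \ref{l:major} treats the neighborhood of the origin.

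\begin{lemma}\label{l:basic}
Let $L=1/(sM)$, and let $\gamma_{j,p}$ be the $p$-th cumulant of $X_j$.

\noindent(i) We have $cM/n\le s\le\min\{m/n,\,c_*/\sqrt n\}$. Hence $s\asymp M/n$, $s\le1$ and $L\ge1/2$. Also $m\le4M^2$.

\noindent(ii) For $j\le M$ we have $v_j\ge cL^2$, and $\varphi_j(x)=Ee^{\ii xX_j}$ satisfies
\begin{equation}\label{phi}
|\varphi_j(x)|^2\le(1+cL^2\|x\|^2)^{-1}.
\end{equation}
(iii) Put $e_j=e^{-c_0j/M}$, with a small absolute $c_0>0$, and $\nu_j=1+\log_+(M/j)+j/M$. Then
\begin{equation}\label{cum}
\gamma_{j,p}\le \frac{C_pe_j}{(sj)^p},\qquad|f_j|\le\frac{Csj\nu_j}{\sqrt M},\qquad\sum_j\gamma_{j,p}|f_j|^p\le C_pM^{1-p/2}.
\end{equation}
(iv) For even $p$,
\[
\|\xi_j\|_p\le\frac{C_p}{sj},\quad\|\eta_i\|_p\le\frac{C_p}{s\sqrt i},\quad\|k_1\|_p\le\frac{C_p\log M}s,\quad\|S\|_p\le C_p,\quad\|\bar Q\|_p\le\frac{C_p\log M}{\sqrt M}.
\]
\end{lemma}

\begin{proof}
(i) The function $x/(e^x-1)$ decreases from $1$ and has integral $c_*^2$ over $(0,\infty)$. So $n\le m/s$ and $n\le c_*^2/s^2$. In particular $sM\le2$, and then $n\ge\sum_{j\le M}ju_j\ge cM/s$. If $m\ne M$, then $m\le n<(M+1)^2$.

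(ii) Use $v_j=1/(4\sinh^2(sj/2))$ and $|\varphi_j(x)|^{-2}=1+4v_j\sin^2(x/2)$.

(iii) The variable $X_j$ is compound Poisson:
\begin{equation}\label{levy}
\log\varphi_j(x)=\sum_{r\ge1}\frac{e^{-sjr}}r(e^{\ii rx}-1).
\end{equation}
Thus $\gamma_{j,p}=\sum_rr^{p-1}e^{-sjr}\le C_p(sj)^{-p}e^{-sj/2}$. Moreover $e^{-sj/2}\le Ce_j$, because either $M=m$ or $sM\ge c$. The case $p=1$ gives
\begin{equation}\label{bj}
|b_j|\le \frac js+j\sum_{l>j}u_l+\frac j2\le \frac{Cj}s\big(1+\log_+(M/j)\big),
\end{equation}
and the bound on $f_j$ follows. Finally, $\sum_je_j\nu_j^p\le C_pM$.

(iv) Writing moments in terms of cumulants gives $E\xi_j^p\le C_p(sj)^{-p}e_j$ and $\|S\|_p\le C_p$. Independent centered variables satisfy the Marcinkiewicz-Zygmund bound
\begin{equation}\label{MZ}
\Big\|\sum Y_j\Big\|_p^2\le C_p\sum\|Y_j\|_p^2.
\end{equation}
Hence $\|\eta_i\|_p\le C_pe_i^{1/p}/(s\sqrt i)$ and $\|Q\|_p\le\sum_i\|\eta_i\|_{2p}^2\le C_ps^{-2}\log M$. Lastly, $k_1=\eta_1+\sum_ju_j$.
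\end{proof}

Let $D(x)=\min\{1,L\|x\|\}$. This function is even and subadditive. Let $I$ and $I'$ be the sets of integers in $(M/2,M]$ and $(M/2,3M/4]$. In the next two lemmas, $y=|t_2|/s^2=|w_2|/\sqrt M$.

\begin{lemma}\label{l:phase}
If $y\le M^{1/4}$, then $\sum_{j\in I}D(\omega_j)^2\ge c\min\{|w|^2,M\}$. Moreover, the eigenvalues of $\Gamma$ lie in $[c,C]$.
\end{lemma}

\begin{proof}
Write the sum as $\ep^2M$. We may assume that $\ep$ is below a small absolute constant, and we must show $|w|\le C\ep\sqrt M$. Let $\nabla_hx_j=x_{j+h}-x_j$. By subadditivity and averaging over $I'$,
\begin{equation}\label{diff}
\min_{j\in I'}D(\nabla_{h_1}\cdots\nabla_{h_r}\omega_j)\le C\ep\qquad\text{for }r\le3,\ \ 1\le h_1,\dots,h_r\le M/12 .
\end{equation}
For $M/2<j\le M-3$ we have $\nabla_1^3b_j=u_{j+1}-u_{j+2}\asymp sL^2$. Third differences annihilate $j$ and $d_j$. So, for $j\in I'$ and $h\le M/12$,
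\[
|\nabla_h^3\omega_j|\asymp|t_2|h^3sL^2=y(h/M)^3/L .
\]
Take $h=[c_1M(1+y)^{-1/3}]\ge1$, with $c_1\le1/12$ so small that $|\nabla_h^3\omega_j|\le1/L<\pi$. Then \eqref{diff} gives $y/(1+y)\le C\ep$, whence $y\le C\ep$.

By \eqref{bj} we now have $D(t_2b_j)\le C\ep$ on $I$. So \eqref{diff} also holds for the sequence $t_1j+t_3d_j$. With $r=2$ it gives $\|t_3hh'\|\le C\ep/L$ for all $h,h'\le M/12$. We use the following fact, which is proved by induction on $H$: if $\|hx\|\le\delta\le\pi/2$ for $h=1,\dots,H$, then $\|x\|\le\delta/H$. Applying it twice yields $|t_3|\le C\ep/(LM^2)=C\ep s/M$.

Hence $D(t_3d_j)\le C\ep$ on $I$, and \eqref{diff} holds for the sequence $t_1j$. With $r=1$, the same fact gives $|t_1|\le C\ep/(LM)=C\ep s$. Together these bounds say that $|w|\le C\ep\sqrt M$.

For small $w$ we obtain $w^T\Gamma w=\sum_jv_j\omega_j^2\ge c\sum_{j\in I}D(\omega_j)^2\ge c|w|^2$. The upper bound on $\Gamma$ is \eqref{cum} with $p=2$.
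\end{proof}

\begin{lemma}\label{l:sup}
For every $p$, we have $|\psi|\le C_pM^{-p}$ whenever $t\in[-\pi,\pi]^3$ and $|w|\ge M^{1/12}$.
\end{lemma}

\begin{proof}
{\it Step 1: the case $y\le M^{1/4}$.} We expand in a part of $Q$, as is done for $U$-statistics by Bickel, G\"otze and van Zwet (1986). Put $\rho=\min\{|w|^2,M\}\ge M^{1/6}$. Let $J$ consist of the $\lceil|I|M^{1/6}/\rho\rceil$ indices in $I$ with the largest $D(\omega_j)$. By Lemma \ref{l:phase},
\begin{equation}\label{J}
\sum_{j\in J}D(\omega_j)^2\ge cM^{1/6}.
\end{equation}
Since $y^2/\rho\le\max\{1,y^2\}/M\le M^{-1/2}$, we also have $y^2|J|/M\le CM^{-1/3}$.

Let $Q_J$ be the sum of the terms $\min(j,l)\xi_j\xi_l$ with $j\in J$ or $l\in J$. Then
\[
Q_J=\sum_{i\le M}\eta_i^J(2\eta_i-\eta_i^J),\qquad\eta^J_i=\sum_{j\in J,\,j\ge i}\xi_j .
\]
By \eqref{MZ}, $\|\eta_i^J\|_{2p}\le C_pL\sqrt{|J|}$. So Lemma \ref{l:basic}(iv) gives
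\[
\|t_2Q_J\|_p\le C_p|t_2|\sum_{i\le M}\frac{L\sqrt{|J|}}{s\sqrt i}\le C_p\,y\sqrt{|J|/M}\le C_pM^{-1/6}.
\]
By Taylor's formula,
\[
|\psi|\le\sum_{r<p}\Big|E\Big[(t_2Q_J)^r\exp\Big(\ii\sum_j\omega_j\xi_j+\frac{\ii t_2}2(Q-Q_J)\Big)\Big]\Big|+C_pM^{-p/6}.
\]
Expand $(t_2Q_J)^r$ into at most $m^{2r}\le(2M)^{4r}$ monomials. Each has $L^1$ norm at most $C_ry^r$ and involves at most $2r$ variables. The remaining variables with indices in $J$ occur only in the linear phase, so their characteristic functions factor out. By \eqref{phi}, $|\varphi_j(\omega_j)|\le\exp(-cD(\omega_j)^2)$. By \eqref{J}, their product is at most $C_r\exp(-cM^{1/6})$. Thus $|\psi|\le C_pM^{-p/6}$ for every $p$.

{\it Step 2: the case $y>M^{1/4}$.} We use Weyl differencing in the probabilistic form of G\"otze (1979). By \eqref{levy}, we may write $X=X'+X''$, where $X'$ and $X''$ are independent vectors whose independent coordinates have characteristic functions $\varphi_j^{1/2}$. Let $X'''$ be a third independent copy, and put
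\[
Y_j=X_j'-X_j''',\qquad W_l=\sum_j\min(j,l)Y_j .
\]
The phase $w\cdot Z$ equals $F(X)$, where $F(x)$ is $\frac{t_2}2\sum_{j,l}\min(j,l)x_jx_l$ plus an affine function. By the Cauchy-Schwarz inequality in $X''$,
\begin{equation}\label{dec}
|\psi|^2\le Ee^{\ii(F(X'+X'')-F(X'''+X''))}\le E\prod_l|\varphi_l(t_2W_l)|^{1/2}.
\end{equation}
Let $h=\max\{1,[M/\sqrt y\,]\}\le M^{7/8}$. Then
\begin{equation}\label{h}
|t_2|h^2L^2=yh^2/M^2\ge1/4\qquad\text{and}\qquad|t_2|h\le\pi.
\end{equation}
For the second bound, note that $h\ge2$ implies $|t_2|h^2\le s^2M^2\le4$. For $l\in I'$ put
\[
T_l=2W_l-W_{l-h}-W_{l+h}=\sum_j(h-|j-l|)_+Y_j .
\]
At least one of $\|t_2W_l\|$ and $\|t_2W_{l\pm h}\|$ is at least $\|t_2T_l\|/4$. Each index belongs to at most three triples $\{l-h,l,l+h\}$. So \eqref{phi} and \eqref{dec} give
\[
|\psi|^2\le E\prod_{l\in I'}(1+cL^2\|t_2T_l\|^2)^{-1/12}.
\]
The $T_l$ with $l$ in one residue class modulo $2h$ are independent. H\"older's inequality over the $2h$ classes, and $(1+x)^h\ge1+hx$, yield
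\begin{equation}\label{holder}
|\psi|^2\le\prod_{l\in I'}\Big(E\big(1+chL^2\|t_2T_l\|^2\big)^{-1/6}\Big)^{1/(2h)}.
\end{equation}

Put $\theta=t_2^2h^3L^2$ and $G=1-\cos(t_2T_l)$. The characteristic function of $Y_j$ is $|\varphi_j|$. Since $|t_2|h\le\pi$, \eqref{phi} gives $E\cos(t_2T_l)\le(1+c\theta)^{-1/2}$, so $EG\ge c\min\{1,\theta\}$. For $j\ge M/4$ we have $EY_j^4=\gamma_{j,4}+3v_j^2\le CL^4$. So \eqref{MZ} gives $EG^2\le C\min\{1,\theta\}^2$.

By the Paley-Zygmund inequality, $\|t_2T_l\|^2\ge2G\ge c\min\{1,\theta\}$ with probability at least $c$. On that event, by \eqref{h},
\[
hL^2\|t_2T_l\|^2\ge c\min\{hL^2,(t_2h^2L^2)^2\}\ge c .
\]
Each expectation in \eqref{holder} is therefore at most $1-c$. Hence $|\psi|^2\le e^{-cM/h}\le\exp(-cM^{1/8})$.
\end{proof}

The next lemma rests on the classical quadratic case of Vinogradov's mean value theorem, whose short proof we include.

\begin{lemma}\label{l:weyl}
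For an integer $H\ge1$, let $W^*(\omega,\theta)=\max_{0\le x\le H}\big|\sum_{0\le k<x}e^{\ii(\omega k+\theta\binom k2)}\big|$. Let $0<\delta\le1$, and let $i\ne i'$ be integers. The set of $t\in[-\pi,\pi]^3$ with
\[
W^*(t_1+it_3,t_2)\ge\delta H\quad\text{and}\quad W^*(t_1+i't_3,t_2)\ge\delta H
\]
has Lebesgue measure at most $C\delta^{-12}H^{-4}$.
\end{lemma}

\begin{proof}
Fix $x\le H$. For each $\theta$, the mean square of the sum over $\omega$ is at most $H$. Its mean eighth power over $(\omega,\theta)$ is at most the number of integer solutions in $[0,H]$ of
\[
\sum_{r=1}^4x_r=\sum_{r=1}^4y_r,\qquad\sum_{r=1}^4x_r^2=\sum_{r=1}^4y_r^2 .
\]
A solution is determined by $x_4+y_4$ and the orthogonal vectors $\mathbf p=(x_r-y_r)_{r\le3}$ and $\mathbf q=(x_r+y_r-x_4-y_4)_{r\le3}$. There are $O(H^3)$ pairs with $\mathbf p=0$. A primitive vector $\mathbf p_0$ with $|\mathbf p_0|\le2H$ has $O(H/|\mathbf p_0|)$ possible multiples $\mathbf p$. The integer vectors orthogonal to $\mathbf p_0$ form a plane lattice of covolume $|\mathbf p_0|$, which contains $O(H^2/|\mathbf p_0|+H)=O(H^2/|\mathbf p_0|)$ possible vectors $\mathbf q$. Since $\sum|\mathbf p_0|^{-2}=O(H)$, there are $O(H^4)$ pairs and $O(H^5)$ solutions.

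If $W^*\ge\delta H$, then the sum has modulus at least $\delta H/2$ at one of the $O(1/\delta)$ multiples $x\le H$ of $\max\{1,[\delta H/2]\}$. By Markov's inequality, the set $\{W^*\ge\delta H\}$ has measure at most $C\delta^{-9}H^{-3}$. Each of its sections with $\theta$ fixed has measure at most $C\delta^{-3}H^{-1}$. The map $(t_1,t_3)\mapsto(t_1+it_3,t_1+i't_3)$ preserves Haar measure on the torus. So the measure in question is the integral over $\theta$ of the squared measure of the section, and the bound follows.
\end{proof}

\begin{lemma}\label{l:int}
We have $\int_{[-\pi,\pi]^3}|\psi|^{1/2}\,dt\le CM^{12}s^4$.
\end{lemma}

\begin{proof}
Let $r=82$. Condition on all the $k_i$ except the $2r$ parts $k_2,k_4,\dots,k_{4r}$. These parts become independent, and $k_i$ has weights proportional to $e^{-sk}$ on $k_{i+1}\le k\le k_{i-1}$. Since $N,U,V$ are sums over the parts,
\begin{equation}\label{cond}
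|\psi|\le E\prod_{i=2,4,\dots,4r}\Big|E\Big[e^{\ii(t_1+(i-1)t_3)k_i+\ii t_2\binom{k_i}2}\,\Big|\,k_{i-1},k_{i+1}\Big]\Big| .
\end{equation}
Let $s\le\ep\le1$ and $H=\lceil M/(\ep s)\rceil$. Call $i$ short if $k_{i-1}-k_{i+1}<\ep/s$. This implies $X_i<\ep/s$, which has probability at most $2i\ep$. By independence of the $X_i$ and Lemma \ref{l:basic}(iv), outside an event of probability $C\ep^r$ we have $k_1<H$, and at most $r$ indices are short.

If $i$ is not short, the conditional weights of $k_i$ are decreasing and at most $s/(1-e^{-\ep})\le2s/\ep$. If also $k_1<H$, summation by parts bounds the $i$-th factor in \eqref{cond} by
\[
(4s/\ep)\,W^*(t_1+(i-1)t_3,t_2).
\]
Suppose that at most one of the $2r$ indices has $W^*(t_1+(i-1)t_3,t_2)\ge\ep^2/s$. Then, outside the exceptional event, at least $r-1$ factors are at most $4\ep$. So $|\psi|\le C_1\ep^{81}$, with an absolute constant $C_1\ge1$. Lemma \ref{l:weyl} with $\delta=\ep^2/(sH)\ge\ep^3/(2M)$ now gives
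\[
\operatorname{meas}\{t;\ |\psi|>C_1\ep^{81}\}\le CM^{12}\ep^{-36}s^4 .
\]
This bound is trivial for $0<\ep<s$. Taking $\ep=2^{-k}$, we bound the integral by $CM^{12}s^4\sum_{k\ge0}2^{-40k}2^{36k}$.
\end{proof}

\begin{lemma}\label{l:major}
Regard $\psi$ as a function of $w$. For each multi-index $\beta$,
\[
\int_{|w|\le2M^{1/12}}\big|\partial^\beta\big(\psi-e^{-w^T\Gamma w/2}\big)\big|\,dw\le C_\beta M^{-1/2}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on the order of the derivative. Write
\[
\psi=E\big[e^{\ii w\cdot S}(1+\ii w_2\bar Q)\big]+E\big[e^{\ii w\cdot S}(e^{\ii w_2\bar Q}-1-\ii w_2\bar Q)\big].
\]
By Lemma \ref{l:basic}(iv) and H\"older's inequality, each derivative of the second term is at most $C(1+|w|^2)M^{-1}\log^2M$. Its integral over the ball is $O(M^{-7/12}\log^2M)$.

Let $K_j(x)=\log Ee^{\ii x\xi_j}$. By \eqref{levy}, $K_j(0)=K_j'(0)=0$, $K_j''(0)=-v_j$ and $|K_j^{(p)}|\le\gamma_{j,p}$ for $p\ge2$. Differentiating $Ee^{\ii\sum\omega_j\xi_j}$ twice in the $\omega_j$ shows that the first term equals
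\[
e^{-w^T\Gamma w/2}\,e^{F_1(w)}\big(1-\ii w_2F_2(w)\big),
\]
where $F_1=\sum_j(K_j(\omega_j)+v_j\omega_j^2/2)$ and
\[
F_2=\frac1{2\sigma_2}\Big(\sum_{j,l}\min(j,l)K_j'(\omega_j)K_l'(\omega_l)+\sum_jj\big(K_j''(\omega_j)+v_j\big)\Big).
\]
By \eqref{cum}, $F_1$ and its derivatives are at most $CM^{-1/2}(1+|w|^3)$.

Put $g_j=(M/j)^{1/4}e_j^{1/2}$, so that $e_j\nu_j^p\le C_pg_j$. By \eqref{cum}, $K_j'(\omega_j)$ and its $w$-derivatives are at most $C(1+|w|)M^{-1/2}g_j/(sj)$. The same bound holds for $K_j''(\omega_j)+v_j$, with $(sj)^2$ in place of $sj$. Since $\min(j,l)\le\sqrt{jl}$, the function $F_2$ and its derivatives are at most
\[
\frac{C(1+|w|^2)}{\sqrt M}\bigg(\frac1M\Big(\sum_j\frac{g_j}{\sqrt j}\Big)^2+\frac1{\sqrt M}\sum_j\frac{g_j}j\bigg)\le\frac{C(1+|w|^2)}{\sqrt M}.
\]
On the ball, $M^{-1/2}(1+|w|^3)$ is bounded. So $e^{F_1}(1-\ii w_2F_2)-1$ and its derivatives are at most $CM^{-1/2}(1+|w|^3)$ there. Multiply by the Gaussian factor and integrate, using Lemma \ref{l:phase}.
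\end{proof}

\begin{proof}[Proof of Theorem \ref{t:LLT}]
Let $\bar z=(0,(x-A_1)/\sigma_2,(y-A_2)/\sigma_3)$. By Fourier inversion,
\[
\sigma_1\sigma_2\sigma_3P(Z=\bar z)=(2\pi)^{-3}\int_{\prod_i[-\pi\sigma_i,\pi\sigma_i]}e^{-\ii w\cdot\bar z}\,\psi\,dw .
\]
We compare this with the inversion formula for the $N(0,\Gamma)$ density $\phi_\Gamma$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Split both integrals using $\chi(w/M^{1/12})$.

By Lemma \ref{l:major} and integration by parts, the inner parts differ by at most $C_pM^{-1/2}(1+|\bar z|)^{-p}$. By Lemmas \ref{l:sup} and \ref{l:int}, the outer part of the integral of $\psi$ is at most
\[
\sigma_1\sigma_2\sigma_3\sup_{|w|\ge M^{1/12}}|\psi|^{1/2}\int|\psi|^{1/2}\,dt\le C_{k}M^{-k}\quad\text{for every }k,
\]
because $\sigma_1\sigma_2\sigma_3=M^{5/2}s^{-4}$. The outer Gaussian part obeys the same bound.

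On $\{N=n\}$ we have $|U-A_1|\le Cn^2$ and $|V-A_2|\le nm$. Since $\sigma_2\asymp n^2M^{-3/2}$ and $\sigma_3\asymp n\sqrt M$, the probability vanishes unless $|\bar z|\le CM^{3/2}$. Inside this range the error $C_kM^{-k}$ is absorbed by taking $k$ large. Outside it we use $\phi_\Gamma(\bar z)\le Ce^{-c|\bar z|^2}$. So, for all $x,y$,
\begin{equation}\label{three}
|\sigma_1\sigma_2\sigma_3P(Z=\bar z)-\phi_\Gamma(\bar z)|\le C_pM^{-1/2}(1+|\bar z|)^{-p}.
\end{equation}

Let $\Gamma'$ be the Schur complement of $\Gamma_{11}$ in $\Gamma$. Its eigenvalues lie in $[c,C]$, and
\[
\Sigma=\operatorname{diag}(\sigma_2,\sigma_3)\,\Gamma'\operatorname{diag}(\sigma_2,\sigma_3),\qquad\phi_\Gamma(\bar z)=(2\pi\Gamma_{11})^{-1/2}\phi_{\Gamma'}(\bar z_2,\bar z_3).
\]
This proves the claim about $\Sigma$, and shows that $|z|\asymp|\bar z|$. Now sum \eqref{three}, with $p=3$, over $x$ and $y$. The Riemann sum of $\phi_{\Gamma'}$ has error $O(\sigma_2^{-1}+\sigma_3^{-1})=O(M^{-1/2})$. Hence
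\begin{equation}\label{PN}
P(N=n)=\frac{1+O(M^{-1/2})}{\sigma_1\sqrt{2\pi\Gamma_{11}}},\qquad\sigma_1^2\Gamma_{11}=\sum_jj^2v_j\asymp\frac{n^2}M .
\end{equation}
Dividing \eqref{three} by $\sigma_1P(N=n)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:BE}}

Let $(U^*,V^*)$ be normal with mean $(A_1,A_2)$ and covariance $\Sigma$, and let $g$ be its density. Then $n(m-1)+\alpha U^*-V^*$ has law $N(A,B^2)$. Since $\sigma_3\le2\sigma_2$, we have, for $M\ge M_0$,
\begin{equation}\label{Border}
B\asymp\sigma_2\asymp n^2M^{-3/2}\ge n^{5/4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:BE}]
(a) We have $2(\alpha b_1-d_1)-(\alpha b_2-d_2)=\alpha u_1+1\neq0$. So $\alpha b_j-d_j$ is not proportional to $j$, and $B>0$. By enlarging $C$ we may assume $M\ge M_0$.

Sum Theorem \ref{t:LLT} with $p=3$. Replacing each $g(x,y)$ by the integral of $g$ over the unit square centered at $(x,y)$ costs $O(1/\sigma_3)$ in total. Hence $(a(\kappa'),a(\kappa))$ is within $CM^{-1/2}$, in total variation, of $(U^*,V^*)$ rounded to the nearest lattice point. Rounding changes $\alpha U^*-V^*$ by at most $1+\alpha$. This changes its cdf by $O(1/B)$, and (a) follows from \eqref{Border}.

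(b) Deleting the first column is a bijection from $\PP_n'(m)$ onto $\PP_{n'}(m')$. It lowers $a(\kappa')$ by $n'$ and $a(\kappa)$ by $\binom m2$. Now apply (a) to $(n',m')$.
\end{proof}

\subsection{Proof of Theorem \ref{t:range}}

\begin{lemma}\label{l:shift}
If $m\to\infty$ and $m=O(\sqrt n)$, then $A-\alpha n^2/m\asymp nm$ and $A'-\alpha n^2/m\asymp nm$. The constants may depend on the bound for $m/\sqrt n$.
\end{lemma}

\begin{proof}
The numbers $p_j=ju_j$ decrease and have sum $n$. Let $H_m=\sum_j1/j$, so that $\sum_{j,l}1/\max(j,l)=2m-H_m$. Chebyshev's sum inequality gives
\[
\sum_{j,l}\frac{p_jp_l}{\max(j,l)}\ge\frac{n^2}{m^2}(2m-H_m),\qquad\sum_jjv_j\ge\sum_j\frac{p_j^2}j\ge\frac{n^2}{m^2}H_m,\qquad A_2\le\frac{n(m-1)}4 .
\]
Thus $A-\alpha n^2/m\ge\frac34n(m-1)-\frac\alpha2n$.

In the other direction, $u_j\le(sj)^{-1}$ and $v_j\le(sj)^{-2}$ give $A_1\le m/s^2$. Also $u_j\ge(sj)^{-1}-\frac12$ gives $1/s\le n/m+(m+1)/4$. So $A_1\le n^2/m+O(nm)$, which proves the first claim. The second follows from $A'-\alpha n^2/m=A(n',m)-\alpha n'^2/m+O(n)$.
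\end{proof}

\begin{proof}[Proof of Theorem \ref{t:range}]
We argue along subsequences. If $m$ is constant, the distance tends to $0$ by \eqref{JW}, since $\mu_m$ has no atoms. Let $m\to\infty$. By the delta method and $\operatorname{Var}(\mathcal E_1^2-4\mathcal E_1)=4$, the law $\mu_m$ is within $o(1)$ of $N(\alpha/m,\alpha^2/m^3)$ in Kolmogorov distance. In particular, $\mu_m((-\infty,\alpha/m])\to1/2$.

Suppose $m=O(\sqrt n)$. On $\PP_n(m)$ we have $(\lambda_\kappa-A)/B\to\mathcal N$ by Theorem \ref{t:trans}(a), whose proof does not use the present theorem. By Lemma \ref{l:shift} and \eqref{Border},
\[
(A-\alpha n^2/m)/B\asymp m^{5/2}/n .
\]
If this ratio tends to $0$, then so does the distance, by \eqref{Basym}. If it stays away from $0$, then $\limsup P(\lambda_\kappa/n^2\le\alpha/m)<1/2$, and the distance does not tend to $0$. On $\PP_n'(m)$ the same argument applies, with Theorem \ref{t:BE}(b).

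Suppose $m/\sqrt n\to\infty$. With $\ell=\ell(\kappa)$, we have $a(\kappa)\le n(\ell-1)/2$ and $a(\kappa')\ge(n^2/\ell-n)/2$. So $\lambda_\kappa\ge\sqrt\alpha\,n^{3/2}-(1+\alpha)n/2$ for every $\kappa$. Hence $P(\lambda_\kappa/n^2\le\alpha/m)=0$ for large $n$, and again the distance does not tend to $0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:local}}

\begin{proof}[Proof of Theorem \ref{t:local}]
By additivity, we may assume $\delta<1$ in (b). Put $\tau'=\tau-n(m-1)$. In both cases the event under study is
\[
a(\kappa')=x\ \text{ and }\ a(\kappa)=[\alpha x-\tau']\quad\text{for some }x\in\mathcal X .
\]
In (a), $\mathcal X$ is one residue class modulo $q$. In (b), it is the set of integers $x$ for which the fractional part of $\alpha x-\tau'$ lies in $(0,\delta]$.

Let $G(x)=g(x,\alpha x-\tau')$. By Theorem \ref{t:LLT} and the mean value theorem, the probability belonging to $x$ differs from $G(x)$ by at most
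\[
\frac C{\sigma_2\sigma_3\sqrt M}\Big(1+\frac{|\alpha x-\tau'-A_2|}{\sigma_3}\Big)^{-3}.
\]
These errors add up to $O(B^{-1}M^{-1/2})$. The function $G$ is unimodal, so its total variation is $O(1/(B\sigma_3))$. Its integral is $B^{-1}\phi((\tau-A)/B)$.

In case (a) we get $\sum_{x\in\mathcal X}G(x)=q^{-1}\int G+O(1/(B\sigma_3))$, as required.

In case (b), fix $\ep>0$. By Weyl's equidistribution theorem there is an $H$, independent of $\tau$, such that any $H$ consecutive integers contain between $(\delta-\ep)H$ and $(\delta+\ep)H$ points of $\mathcal X$. Summing over blocks of length $H$ gives
\[
\Big|\sum_{x\in\mathcal X}G(x)-\delta\int G\Big|\le\frac\ep B+\frac{CH}{B\sigma_3}.
\]
Let $M\to\infty$, and then $\ep\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:trans}}

The Appendix shows that, if $m/\sqrt n\to\infty$, then
\begin{equation}\label{large}
s\sim c_*/\sqrt n,\qquad\sum_jj^2v_j\sim2\zeta(2)s^{-3},\qquad A_1\sim A_2\sim\zeta(3)s^{-3}.
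\end{equation}

\begin{proof}[Proof of Theorem \ref{t:trans}]
Put $Y=m-\ell(\kappa)$, so that $\lambda_\kappa=\Lambda_\kappa-nY$.

{\it Step 1: proof of (a).} Equation \eqref{PN} is a form of the formula of Szekeres (1953):
\[
|\PP_n(m)|=\frac{(1+O(M^{-1/2}))\,e^{F(m)}}{(2\pi\sum_jj^2v_j)^{1/2}},\qquad F(m)=\min_{x>0}\Big(xn-\sum_{j\le m}\log(1-e^{-xj})\Big).
\]
The minimum is attained at $x=s$. Let $1\le h\le m/2$, $\tilde m=m-h$ and $\tilde s=s(n,\tilde m)\le s$. Testing each minimum at the other minimizer gives
\begin{equation}\label{F}
-\sum_{\tilde m<j\le m}\log(1-e^{-sj})\le F(m)-F(\tilde m)\le-\sum_{\tilde m<j\le m}\log(1-e^{-\tilde sj}).
\end{equation}
Since $e^{sm}\le R_n$, it follows that
\[
P(Y\ge h)=|\PP_n(\tilde m)|/|\PP_n(m)|\le Ce^{-h/R_n}.
\]
In case (a) we have $R_n=o(m)$: indeed $R_n$ is bounded when $m\le\sqrt n$, and $R_n=o(\sqrt n)$ always. So $Y/R_n$ is bounded in probability, and $nY/B\to0$ in probability by \eqref{Border}. Theorem \ref{t:BE} gives (a).

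{\it Step 2: proof of (c).} In cases (b) and (c) we have $m\asymp\sqrt n\log n$. Fix $x>0$ and take $h=\lceil xR_n\rceil=o(\sqrt n)$. Comparing the sum that defines $s$ with an integral gives
\[
ns^2=c_*^2+O(s+sme^{-sm}).
\]
By \eqref{large} and $R_n\ge cn^{1/4}$, the error is $O(n^{-1/6})$. The same holds for $\tilde s$. Hence $e^{-sj}\sim e^{-\tilde sj}\sim1/R_n$, uniformly for $\tilde m\le j\le m$. By \eqref{F} and \eqref{large},
\begin{equation}\label{exp}
P(Y\ge h)\to e^{-x}.
\end{equation}
In case (c) we have $B=o(nR_n)$, so \eqref{exp} and Theorem \ref{t:BE} prove the claim.

{\it Step 3: proof of (b).} Given $Y\ge h$, the partition is uniform on $\PP_n(\tilde m)$. We show that $A_1$ and $A_2$ change by $O(n\log^2n)$ when $m$ is replaced by $\tilde m$.

Since $\sum_{\tilde m<j\le m}u_j=O(1)$, the terms with an index above $\tilde m$ contribute $O(n+m^2)$. The equations for $s$ and $\tilde s$ give
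\[
(s-\tilde s)\sum_{j\le\tilde m}j^2v_j\le\sum_{\tilde m<j\le m}ju_j=O(m),
\]
so $s-\tilde s=O(mn^{-3/2})$. The logarithmic derivatives of $u_j$ and $v_j$ in $s$ are at most $j+2/s=O(m)$ in absolute value. So each remaining term of the sums in $A_1$ and $A_2$ changes by a factor $1+O(m^2n^{-3/2})$. These terms are positive and add up to $O(n^{3/2})$. This proves the bound $O(n\log^2n)$.

Now apply Theorem \ref{t:BE} and \eqref{Basym} to $(n,\tilde m)$. Together with \eqref{exp}, they give
\[
P\big(Y\ge xR_n,\ \Lambda_\kappa-A\le zn^{5/4}\big)\to e^{-x}\,\Phi(z/B_*)
\]
for all $x>0$ and $z\in\mathbb R$. This proves (b).

{\it Step 4: proof of (d).} Erd\H os and Lehner (1941) proved that, on $\PP_n(n)$, the cdf of $c_*\ell(\kappa)/\sqrt n-\log(\sqrt n/c_*)$ tends to $\exp(-e^{-x})$. The condition $\ell(\kappa)\le m$ says that this variable is at most $\log(c_*R_n/\sqrt n)$, which tends to $\log r$. So on $\PP_n(m)$ its limiting cdf is $\min\{1,\exp(r^{-1}-e^{-x})\}$. By Theorem \ref{t:BE} and \eqref{large}, $c_*n^{-3/2}(\alpha a(\kappa')-a(\kappa))\to-K$ in probability. This proves (d).
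\end{proof}

\section{Appendix}\label{s:app}

We verify \eqref{Basym} and \eqref{large}.

\subsection{The case $m\to\infty$ and $m=o(\sqrt n)$}

Here $sm\le m^2/n\to0$. Uniformly in $j$,
\[
u_j\sim(sj)^{-1},\qquad v_j\sim(sj)^{-2},\qquad\alpha b_j-d_j\sim\frac{\alpha j}s\Big(1+\sum_{l>j}\frac1l\Big).
\]
Hence $s\sim m/n$ and
\[
\frac{s^4B^2}{\alpha^2m}\to\int_0^1(1-\log x)^2dx-\Big(\int_0^1(1-\log x)\,dx\Big)^2=5-4=1 .
\]

\subsection{The case $m/\sqrt n\to\infty$}

Here $s\asymp n^{-1/2}$ and $sm\to\infty$. All integrals below are over $(0,\infty)$. Let $\beta(x)=\int\min(x,y)(e^y-1)^{-1}dy$. Then $\beta(\infty)=\zeta(2)$ and
\[
\beta'=-\log(1-e^{-x}),\qquad\beta''=-\frac1{e^x-1},\qquad v:=\beta'''=\frac{e^x}{(e^x-1)^2}.
\]
We have $s^2b_j\to\beta(x)$ as $sj\to x$. By \eqref{bj}, $|s^2b_j|\le Csj(1+|\log (sj)|)$. So, by dominated convergence, the sums in question converge to integrals after scaling. The only exception is the term $\sum_jjv_j=O(s^{-2}\log n)$ in $A_1$, which is negligible.

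Since $\beta'$ is its own inverse, $\int(\beta')^k=\int x^k/(e^x-1)=k!\,\zeta(k+1)$. Also, by Euler's evaluation of the double sum,
\[
\int x(\beta')^2=\sum_{i,j\ge1}\frac1{ij(i+j)^2}=\frac{\zeta(4)}2 .
\]
Therefore $s^2n\to\zeta(2)$, $s^3A_2\to\zeta(3)$ and $s^3A_1\to-\frac12\int\beta\beta''=\frac12\int(\beta')^2=\zeta(3)$. Integration by parts gives
\[
\int vx^2=2\zeta(2),\qquad\int vx\beta=\int\frac{vx^3}2=3\zeta(3),\qquad\int v\beta^2=\int\frac{vx^4}4=6\zeta(4),
\]
\[
\int\frac{vx^2\beta}2=\frac{\zeta(2)^2}2+\frac32\int x(\beta')^2=2\zeta(4).
\]
This proves \eqref{large}. It also shows that
\[
s^5B^2\to(6\alpha^2-4\alpha+6)\zeta(4)-\frac{(3(\alpha-1)\zeta(3))^2}{2\zeta(2)},
\]
which is the second half of \eqref{Basym}.

\end{document}
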